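# The Cost of a Crossing: Planar Reductions of Binary Pairwise Factor Graphs with Zeros

Claude

*Autonomous unpublished manuscript*

We ask which binary pairwise factor graphs can be made planar when some states have probability zero. Each state cuts the plane into "cells" along its tight constraints. For a class of supports that includes the independent sets of every graph without 4-cycles, we prove that a distribution is a marginal of a planar binary pairwise model exactly when it is a product of one factor per cell. For arbitrary supports, a similar condition describes these marginals up to closure. We then exhibit two families of models on $n$ variables, each drawn with one crossing. The first has no planar representation of any size. The second has one, but the smallest has $2^{\Theta(n)}$ variables. Both lower bounds persist under small constant error, provided that impossible states remain impossible.

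## 1 Introduction

A statistical model says which states are possible, and it says how likely they are. When the model is translated into a more restricted form, we would like both kinds of information to survive. Does keeping the first limit our ability to keep the second?

Eaton and Ghahramani (2013) classified the expressive power of binary, pairwise, and planar factor graphs. Two of their classes fall short of universality: binary pairwise factor graphs (BPFGs) and planar BPFGs. These receive the same status in the classification. Both can express every positive model exactly and every model in a limit, and both are restricted to supports with the median property. It is natural to ask whether the two classes are equivalent and, if not, what planar BPFGs can express.

We show that they are not equivalent. For BPFGs, whether a binary distribution can be represented depends only on its support. For planar BPFGs it also depends on the probabilities, because the constraints that enforce the support obstruct the passage of information. A constraint that is tight in the current state lets nothing cross it. A slack constraint lets a message cross, but only in unary, at the price of one variable per possible message.

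The first effect leads to a characterization of planar models (theorems 9 and 12). The second leads to an unconditional exponential lower bound (theorem 13). Our lower bounds allow arbitrary nonnegative real potentials and any placement of the observed variables. The output model need not resemble the input.

Section 2 reviews earlier work and fixes terminology. Our results appear in section 3, which defines cell factorization in section 3.1, relates it to planar models in sections 3.2 to 3.5, and treats the cost of one crossing in section 3.6.

## 2 Fundamentals

**2.1 Reductions to Planar Form.** The usual way to make a problem planar is to replace each crossing by a gadget, as Lichtenstein (1982) did for 3-SAT. Eaton and Ghahramani (2013) give an exact gadget for positive pairwise factors, and handle zeros by limits or interpolation. The theory of universal spin models gives efficient simulations in a low-energy sector, and hence approximations of marginals (De las Cuevas & Cubitt, 2016; Reinhart, Engel, & De les Coves, 2024; Reinhart & De les Coves, 2026). Its energies are finite, so zeros are not preserved.

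Negative results are known for other problems. Planar monotone circuits cannot compute every monotone function (McColl, 1985), and perfect matching has no planarizing gadget (Gurjar, Korwar, Messner, Straub, & Thierauf, 2012).

The closest work concerns confluent drawings, in which adjacency is represented by smooth paths along planar train tracks. These paths behave like chains of implications in a planar 2-CNF formula. Dickerson, Eppstein, Goodrich, and Meng (2005) observed that merging edges into tracks requires 4-cycles, and deduced that certain nonplanar graphs have no such drawing. Lemma 8 adapts their observation. That argument concerns supports alone, whereas the supports in theorem 13 are those of planar BPFGs.

Two other ideas have precedents in the study of paths in graphs. Thorup (2004) describes reachability across a directed path by positions along it, which is analogous to our unary messages. In theorem 12 we count the branchings of shortest paths, following Coppersmith and Elkin (2006) and Goranci, Henzinger, and Peng (2017).

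**2.2 Definitions.** A BPFG has $\{0,1\}$-valued variables on the vertices of a simple graph, and nonnegative potentials on the vertices and edges. Its distribution is their normalized product. An edge is *soft* if its potential is strictly positive, and *hard* otherwise. A BPFG $Q$ *represents* a distribution $P$ on $\{0,1\}^V$ if $P$ is the marginal of $Q$ on a set $V$ of *observed* variables. The other variables are *latent*.

A *literal* is a variable or its negation. A zero in an edge potential imposes an implication $p\to q$ between literals, which we identify with $\neg q\to\neg p$. The support of a marginal of a BPFG is closed under coordinatewise medians. Equivalently, it is the solution set of a 2-CNF formula, and so is determined by its projections onto pairs of variables (Schaefer, 1978). We consider only such supports. Any distribution with such a support is a positive function times 2-CNF constraints, so some BPFG represents it (Eaton & Ghahramani, 2013, corollary 14).

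A support, or a model with that support, is *reduced* if no variable is constant and no two variables are always equal or always opposite. Dropping constant or duplicate variables from $P$ does not affect planar representability. In a reduced support, write $p<q$ if $p\neq q$ and $p$ implies $q$. This is a partial order. Each pair of variables carries at most one implication, and a reduced BPFG has positive vertex potentials. The next lemma is standard 2-SAT reasoning (Aspvall, Plass, & Tarjan, 1979).

**Lemma 1.** *In a reduced BPFG, $p<q$ exactly when a nonempty path of hard implications leads from $p$ to $q$. Such a path repeats no variable. If a BPFG represents a reduced distribution, then so does a reduced BPFG on a minor of its graph.*

**Proof.** Delete constant variables, absorbing their factors into their neighbors. We claim that a set of literals can then hold simultaneously unless a path leads from a member to the negation of a member. If there is no such path, contraposition shows that the literals reachable from the set are consistent. Overwriting any state in the support with these literals violates no implication, which proves the claim.

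If $p$ implies $q$, apply the claim to $\{p,\neg q\}$. A path from a literal to its own negation would make it constant, so there is a path from $p$ to $q$.

In particular, two equal or opposite variables give a directed cycle. The ends of an edge on this cycle determine each other, so we may contract it. This never merges two observed variables of a reduced distribution. Repeating the step gives a reduced model. There, a path that repeated a variable would give a directed cycle or a constant. ∎

We use one result on crossings.

**Theorem 2** (Eaton & Ghahramani, 2013, proof of theorem 20). *If a BPFG is drawn with $r$ crossings, each between two soft edges, then it is represented by a planar BPFG with $O(r)$ additional variables.*

The "simple reductions" of that paper map partial assignments to partial assignments, preserving probabilities and intersections. We take it as part of the definition that the two values of a variable map to mutually exclusive events, as they do in every reduction given there.

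Under this convention, a simple reduction of a reduced binary model to a BPFG is a representation in our sense, up to relabeling values. Indeed, by the claim above, some literal in the image of $x_i=1$ excludes the image of $x_i=0$. The probabilities of the two images sum to one, so this literal agrees almost surely with the first image and its negation with the second.

## 3 Theory

**3.1 Definition of Cell Factorization.** An *implication graph* $H$ is a simple graph with one implication $p\to q$ on each edge, between literals of its two ends. We write $\mathrm{Sol}(H)$ for its set of solutions. In a solution, an edge is *slack* if $p$ is false and $q$ is true. Otherwise $p$ and $q$ have the same truth value, and the edge is *tight*.

For example, the *hard-core model* on a graph has constraints $x_u\to\neg x_v$ on the edges and positive vertex potentials. Its states are the independent sets, and an edge is tight when one of its ends is occupied.

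**Definition 3.** *Let $H$ be an implication graph embedded in the plane, and let $x\in\mathrm{Sol}(H)$. Join two faces whenever they share a slack edge. The resulting classes of faces are the "cells" of $x$. For a set $c$ of faces, let $V(c)$ be the set of vertices incident with them. A distribution $P$ "factorizes over cells" if its support is $\mathrm{Sol}(H)$ and, for some positive function $\theta$,*

$$
P(x)=\prod_{c\text{ a cell of }x}\theta\bigl(c,x_{V(c)}\bigr),\qquad x\in \mathrm{Sol}(H). \tag{3.1}
$$

We call a pair $(c,x_{V(c)})$ occurring in equation 3.1 a *cell state*. Whether $c$ is a cell of $x$ depends only on $x_{V(c)}$. Unlike the factors of an ordinary factor graph, these factors have scopes that change with the state.

**3.2 From Cells to Planar Graphs.** A cell may be large, and no single face knows its extent. Even so, its weight can be prescribed freely.

**Theorem 4.** *A distribution that factorizes over the cells of a plane implication graph $H$ is represented by a planar BPFG. The number of variables is bounded by a polynomial in the number of vertices of $H$ and $|\mathrm{Sol}(H)|$.*

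**Proof.** We make the faces of each cell agree on the cell state by passing its name across slack edges. Agreement is checked with soft factors, and the resulting errors are then canceled exactly.

Number the cell states $\kappa=1,\dots,K$. Here $K$ is at most $|\mathrm{Sol}(H)|$ times the number of faces. Subdivide each edge $p\to q$ into a chain of hard implications with 0-1 potentials,

$$
p=w_0\to w_1\to\cdots\to w_K=q. \tag{3.2}
$$

On a tight edge the chain is determined. On a slack edge it has $K$ configurations, each specified by the index $j$ with $w_{j-1}$ false and $w_j$ true. Call $j$ the *message* on that edge.

For each cell state $\kappa=(c,\xi)$ and face $F\in c$, define a test. It requires that $x$ agree with $\xi$ on the vertices of $F$, and that every edge of $F$ that is slack under $\xi$ carry the message $\kappa$. This is a conjunction of literals on the boundary of $F$. Let $d_{F,\kappa}$ be the number of these literals that are false.

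At most one test passes on any face. If $F$ has a slack edge, its message determines $\kappa$. If not, a passing test must have $c=\{F\}$, and $x$ determines $\xi$.

Introduce parameters $\delta>0$ and $t_1,\dots,t_K>0$. For each $\kappa=(c,\xi)$, set $s_{F,\kappa}=t_\kappa$ on one chosen face of $c$, and $s_{F,\kappa}=1$ on the others. For each test, place a latent variable $h$ inside $F$, with weight $1$ at $h=0$ and $s_{F,\kappa}/\delta$ at $h=1$. Join it to each literal of the test by a soft edge, of weight $\delta^2$ when $h=1$ and the literal is false, and weight $1$ otherwise. Summing out these variables in $F$, and multiplying by the constant $\delta$, gives

$$
\Phi_F=\delta\prod_{\kappa}\left(1+s_{F,\kappa}\,\delta^{\,2d_{F,\kappa}-1}\right), \tag{3.3}
$$

where the product runs over the tests on $F$. At most one $d_{F,\kappa}$ is zero, so $\Phi_F$ is a polynomial in $(t,\delta)$. At $\delta=0$ it equals $s_{F,\kappa}$ if test $\kappa$ passes, and zero if no test passes.

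Fix $x\in\mathrm{Sol}(H)$ and sum $\prod_F\Phi_F$ over the messages. A message is seen only by the faces adjoining its edge, and these belong to one cell. The sum therefore splits into one factor per cell. The factor for $c$ depends on $x$ only through $\kappa=(c,x_{V(c)})$. Call it $G_\kappa(t,\delta)$. We claim that

$$
G_\kappa(t,0)=t_\kappa. \tag{3.4}
$$

In a nonzero term at $\delta=0$, each face of $c$ passes a test. Faces sharing a slack edge pass tests with the same index, so all use one cell state $(c',\xi')$. Hence $c\subseteq c'$, and $\xi'$ agrees with $x$ on $V(c)$. The edges between $c$ and the other faces are then tight under $\xi'$, which forces $c'=c$. So the only nonzero term has all messages equal to $\kappa$, and its value is $t_\kappa$.

By equation 3.4, the polynomial map $G=(G_\kappa)_\kappa$ has identity Jacobian in $t$ at $\delta=0$. The implicit function theorem gives, for small $\delta>0$, a positive vector $t$ with $G(t,\delta)=\theta$. With these parameters the model represents $P$ exactly.

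The hard chains follow the embedding of $H$, and every soft edge can be drawn inside its face. By exchanging arcs between repeated intersections, we may assume that two soft edges cross at most once. Theorem 2 removes these polynomially many crossings. ∎

**3.3 From Planar Graphs to Cells.** For the converse, we need to locate the implication graph inside a given model.

**Definition 5.** *Let $H$ be an implication graph on a subset $U$ of the variables of a BPFG $Q$. A "tracing" of $H$ consists of disjoint trees $B_v\ni v$ in the graph of $Q$, for $v\in U$, and a path $\gamma_e$ for each edge $e=uv$ of $H$. If $e$ carries $p\to q$, then $\gamma_e$ is a path of hard implications from $p$ to $q$. It consists of a path in $B_u$, one "middle edge," and a path in $B_v$.*

Let $\Gamma$ be the union of the trees and middle edges. Contracting the trees turns $\Gamma$ into $H$. An embedding of $Q$ thus induces an embedding of $H$, whose faces correspond to those of $\Gamma$. Write $|\gamma_e|$ for the number of edges in $\gamma_e$.

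**Lemma 6.** *Suppose that a plane BPFG $Q$ contains a tracing of $H$, and that its marginal $P$ on $U$ has support $\mathrm{Sol}(H)$. In the induced embedding:*

1. *$P$ factorizes over cells.*
2. *Given a possible assignment to a cycle $C$ of $H$, the distribution of the remaining variables is a mixture of at most*

$$
L=\prod_{e\in C,\ e\text{ slack}}|\gamma_e| \tag{3.5}
$$

*distributions, in each of which the variables inside $C$ are independent of those outside.*

**Proof.** Assign each potential on $\Gamma$ to an incident face, and every other potential to the face of $\Gamma$ containing it. Assign the normalizing constant to any one face. Summing out the variables interior to a face $F$ leaves a function $\Psi_F$ of the variables on its boundary.

Fix $x\in\mathrm{Sol}(H)$. Call a variable of $\Gamma$ outside $U$ *pinned* if it lies on $\gamma_e$ for a tight edge $e$. Its value is then forced by the ends of $e$. Thus $P(x)$ is the sum of $\prod_F\Psi_F$ over the unpinned variables, with the forced values substituted.

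Consider $w\in B_v\setminus\{v\}$, and let $D$ be the subtree consisting of $w$ and its descendants when $B_v$ is rooted at $v$. Walk around $D$, starting and ending at the edge from $w$ to its parent. We meet a sequence of faces and middle edges,

$$
F_0,\ e_1,\ F_1,\ \dots,\ e_j,\ F_j, \tag{3.6}
$$

in which faces may repeat. Every face incident with $w$ occurs, and $e_1,\dots,e_j$ are exactly the edges whose paths contain $w$.

Suppose that $w$ is incident with a face of a cell $c$. Starting at that face, move along the sequence in both directions for as long as the edges are slack. We remain in $c$. If we meet a tight edge, its ends lie in $V(c)$, and they pin $w$. Otherwise $w$ is unpinned, and all its incident faces belong to $c$.

It follows that each unpinned variable occurs in the factors of just one cell, so the sum splits over cells. It also follows that $x_{V(c)}$ determines which variables on the faces of $c$ are pinned, and to what values. So the factor for $c$ depends only on the cell state. It is positive because $P(x)>0$. This proves part 1.

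For part 2, the union of the paths $\gamma_e$, $e\in C$, contains a cycle of $Q$ that contracts to $C$. The variables on these paths therefore separate the vertices of $H$ inside $C$ from those outside. Conditioning on them makes the two sides independent. Given the assignment to $C$, the path of a tight edge has one possible configuration, and that of a slack edge has at most $|\gamma_e|$. ∎

**3.4 Square-Free Supports.** Let $S$ be a reduced support. A relation $p<q$ is a *cover* if no literal lies strictly between $p$ and $q$. The covers form an implication graph $H$, which we call the *skeleton* of $S$. They generate all implications, so $\mathrm{Sol}(H)=S$.

**Definition 7.** *A reduced support is "square-free" if it has no two covers $p<q$ and $p'<q'$ with*

$$
p\neq p',\qquad q\neq q',\qquad p<q',\qquad p'<q. \tag{3.7}
$$

The skeleton of a hard-core model is its own graph, and the support is square-free exactly when that graph has no 4-cycle. The monotone 0-1 assignments on a finite lattice give another example, since under equation 3.7 the join of $p$ and $p'$ would lie in the empty set $\{p,q\}\cap\{p',q'\}$. Full supports are also square-free.

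**Lemma 8.** *A reduced BPFG that represents a distribution with square-free support contains a tracing of its skeleton.*

**Proof.** Give the edges of the BPFG positive lengths with distinct subset sums. For each edge $e$ of the skeleton, let $\gamma_e$ be the shortest implication path realizing it, which exists by lemma 1. This choice is unique and respects contraposition. Since $e$ is a cover, the interior of $\gamma_e$ is latent.

Suppose that $\gamma_e$ and $\gamma_{e'}$ share a latent variable $w$. Orient them as paths from $p$ to $q$ and from $p'$ to $q'$ that contain the same literal of $w$. Switching paths at $w$ gives $p<q'$ and $p'<q$. By square-freeness, $p=p'$ or $q=q'$. We say that, on both paths, $w$ is *tied* to this common end.

On a path from $p$ to $q$, every variable tied to $p$ comes strictly before every variable tied to $q$. Otherwise, the path has a literal $r$ shared with a cover $p<q'$, where $q'\neq q$, and an equal or earlier literal $r'$ shared with a cover $p'<q$, where $p'\neq p$. Then $p'<r'\le r<q'$. Together with $p<q$, this shows that the covers $p<q'$ and $p'<q$ violate square-freeness.

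We can therefore choose a middle edge on each path that separates the variables tied to its two ends. Removing it leaves one piece at each end. Let $B_v$ be the union of $v$ and all pieces at $v$.

If two pieces share a latent variable, it is tied to a common end, so both pieces belong to that end. By uniqueness of shortest paths, they coincide from that end to the shared variable. Hence the $B_v$ are disjoint trees. ∎

We can now state the characterization.

**Theorem 9.** *A distribution with square-free support is represented by a planar BPFG if and only if its skeleton has a plane embedding over whose cells it factorizes.*

**Proof.** Sufficiency is theorem 4. For necessity, make the representing model reduced by lemma 1, find a tracing by lemma 8, and apply lemma 6. ∎

For each embedding, equation 3.1 places $\log P$ in an explicit linear space. So the planar models with a given square-free support form a finite union of log-linear families, although the number of latent variables is unrestricted.

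**Corollary 10.** *Let $H$ have no 4-cycle. Every BPFG representing a hard-core model on $H$ contains $H$ as a minor. Consequently, no proper minor-closed class of graphs can represent all BPFGs.*

**Proof.** Lemmas 1 and 8 give the first statement. For the second, take a complete graph outside the class and subdivide each edge. ∎

For some models, nothing can be gained beyond uncrossing soft edges.

**Corollary 11.** *Let $H$ be bipartite with no 4-cycle. Multiply a hard-core model on $H$ by $\exp(J_{uv}x_ux_v)$, with $J_{uv}\neq0$, for some pairs $u,v$ from one side $A$. The result is represented by a planar BPFG if and only if $H$ has a plane embedding in which each such pair shares a face.*

**Proof.** Given such an embedding, draw the soft edges within faces and apply theorem 2.

Conversely, take the embedding supplied by lemmas 1 and 8, and suppose that an interacting pair $u,v$ shares no face. After deleting $u$ and $v$, their positions lie in different faces, so a cycle $C$ avoiding both separates them. Occupy $A\cap C$. Every edge of $C$ is now tight, so its two sides are independent by lemma 6. Set all remaining variables except $x_u,x_v$ to zero. These two variables must still be independent, but their odds ratio is $\exp(J_{uv})\neq1$. ∎

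**3.5 Arbitrary Supports.** Without square-freeness, latent variables can simplify the skeleton. For instance, the independent sets of $K_{3,3}$ are described by a star of implications $x_u\to w\to\neg x_v$ with latent center $w$. A star has one face, so theorem 4 represents every distribution with this support. We show that, up to limits, only polynomially many such junctions are ever useful.

Fix a reduced support $S$ on $n$ variables. Let $\mathcal R(S)$ be the set of distributions with support $S$ that planar BPFGs represent. Let $\mathcal C(S)$ be the set of distributions with support $S$ obtained by marginalizing a cell factorization on a plane implication graph with at most $n^4$ additional vertices.

**Theorem 12.** *For every reduced support, $\mathcal C(S)\subseteq\mathcal R(S)\subseteq\overline{\mathcal C(S)}$.*

**Proof.** The first inclusion is theorem 4. For the second, let a reduced planar BPFG $Q$ represent $P\in\mathcal R(S)$. Choose shortest paths for the $m\le n^2/2$ skeleton edges, as in lemma 8. Let $\Gamma$ be their union together with the observed variables, and let $W$ be its set of latent vertices of degree at least three.

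If two oriented paths share two literals, they meet them in the same order, by acyclicity, and coincide between them, by uniqueness. Their common literals therefore form a subpath. At a vertex of $W$, two of the paths differ in an incident edge. If we orient them to contain the same literal there, that literal is an end of their common subpath. Each pair of paths has two relative orientations, so $|W|\le4\binom m2\le n^4$.

Suppress the other latent vertices of $\Gamma$. Each resulting edge comes from a shortest implication path, and carries the implication between its ends. Two such paths cannot join the same pair of variables, since $Q$ is reduced and shortest paths are unique. We obtain a plane implication graph $H'$. Its implications hold in $Q$ and entail those of the skeleton, so $\mathrm{Sol}(H')$ projects onto $S$.

Now replace every zero on an edge outside $\Gamma$ by $\epsilon>0$. The marginal of this model on the vertices of $H'$ has support $\mathrm{Sol}(H')$. Choosing any middle edge on each subdivided edge gives a tracing of $H'$. By lemma 6, the observed marginal lies in $\mathcal C(S)$. It tends to $P$ as $\epsilon\to0$. ∎

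There are finitely many plane implication graphs of bounded size, up to homeomorphism, so $\mathcal C(S)$ is an explicitly given semialgebraic set. Taking the closure of a nonempty semialgebraic set adds only a set of lower dimension (Bochnak, Coste, & Roy, 1998). Theorem 12 thus identifies $\mathcal R(S)$ outside such a set. By quantifier elimination, it is also decidable whether a rational distribution is a limit of planar models with the same support.

**3.6 The Cost of One Crossing.** For $\ell\in\{6,7\}$, take a cycle $C$ on vertices $0,1,\dots,\ell-1$. Add a vertex $a$ adjacent to $0$ and $3$, and a vertex $b$ adjacent to $1$ and $4$. Call this graph the *core*. Attach leaves $u_1,\dots,u_k$ to $a$ and leaves $v_1,\dots,v_k$ to $b$. The resulting graph $H$ is planar and has no 4-cycle. On its independent sets, define

$$
P_{\ell,k}(x)\propto z(x_a,x_b)^{-k}\prod_{i=1}^k\psi(x_{u_i},x_{v_i}),\qquad
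\psi=\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad
z=\begin{bmatrix}8&4\\4&3\end{bmatrix}, \tag{3.8}
$$

and give all other states probability zero. The entry $z(x_a,x_b)$ is the sum of $\psi$ over the values allowed for a pair of leaves. The marginal on the core is therefore uniform over its independent sets.

This is a BPFG with $2k+\ell+2$ variables. Its graph is a subdivision of $K_{3,3}$, with sides $\{a,1,4\}$ and $\{b,0,3\}$, together with $k$ paths parallel to the edge $ab$. It has treewidth three and can be drawn with one crossing, between two hard edges of the core.

Call $P'$ a *faithful approximation* of $P$ if it vanishes wherever $P$ does and is within total variation distance $2^{-16}$ of $P$.

**Theorem 13.** *Let $k\ge1$.*

1. *No planar BPFG represents $P_{6,k}$ or any faithful approximation of it.*
2. *Some planar BPFG with $2^{O(k)}$ variables represents $P_{7,k}$. Every planar BPFG representing it has more than $2^k$ variables. Every planar BPFG representing a faithful approximation of it has at least $2^{k/8-3}$ variables.*

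**Proof.** We begin with the upper bound for $\ell=7$. Draw $a$ inside $C$ and $b$ outside. The core has two hexagonal faces and two pentagonal faces, $(a,0,1,2,3)$ and $(b,1,2,3,4)$. Place the leaves of $a$ in the first pentagon and those of $b$ in the second.

In any independent set, a cycle has two tight edges for each occupied vertex on it. Each pentagon thus has an odd number of slack core edges, and each hexagon an even number. In the dual graph formed by these slack edges, the pentagons are the only vertices of odd degree, so they lie in one component. They therefore always belong to the same cell. All variables appearing in equation 3.8 are incident with this cell, so we can assign it the entire weight and give the other cells weight one. Theorem 4 yields a model with $2^{O(k)}$ variables.

For the lower bounds, let a planar BPFG $Q$ represent a faithful approximation $P'$ of $P=P_{\ell,k}$, possibly $P$ itself.

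We first check that the supports agree. Each possible core state has probability at least $2^{-9}$ under $P$. Given the core, the pairs of leaves are independent, and each allowed value of a pair has probability at least $1/8$. So every possible assignment to two variables has probability at least $2^{-15}$, and remains possible under $P'$. Both supports are determined by their projections onto pairs, so they are equal.

By lemmas 1 and 8, we may assume, without enlarging $Q$, that it is reduced and contains a tracing of $H$. The paths $0,a,3$ and $1,b,4$ have alternating ends on $C$, so they lie on opposite sides of it in every embedding. Hence $C$ separates the leaves $X=(x_{u_i})_i$ from the leaves $Y=(x_{v_i})_i$.

Condition on the event

$$
E=\{x_0=x_2=x_4=1\}. \tag{3.9}
$$

This forces every other core variable to zero. Under $P$, the conditional distribution of $(X,Y)$ is the matrix $(\psi/8)^{\otimes k}$. Under $P'$, it differs from this in total variation by at most $2\cdot2^{-16}/P(E)\le1/64$.

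If $\ell=6$, all edges of $C$ are tight, so lemma 6 makes $X$ and $Y$ conditionally independent under $P'$. Then $x_{u_1}$ and $x_{v_1}$ are independent bits with means within $1/64$ of $1/2$. They agree with probability at most $1/2+2/64^2$. But they must agree with probability at least $3/4-1/64$. This contradiction proves part 1.

If $\ell=7$, the only slack edge of $C$ is $e=\{5,6\}$. By lemma 6, the conditional distribution of $(X,Y)$ under $P'$ is a mixture of at most $L=|\gamma_e|$ products. The model $Q$ has more than $L$ variables. When $P'=P$,

$$
L\ge\operatorname{rank}\psi^{\otimes k}=2^k. \tag{3.10}
$$

For general $P'$, we use mutual information, which is at most $\log_2L$ for such a mixture. Under $P$ it equals $k(1-h_2(1/4))>3k/16$, where $h_2$ is the binary entropy. By Fano's inequality applied to an optimal coupling, distributions on $j$ bits at distance at most $1/64$ have entropies within $j/64+1$. Applying this to $X$, $Y$, and $(X,Y)$ gives

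$$
\log_2L\ge\frac{3k}{16}-\frac{4k}{64}-3=\frac k8-3. \tag{3.11}
$$

This proves part 2. ∎

The requirement that zeros be kept is essential. If we replace the zeros on the two crossing edges by $\epsilon$, theorem 2 gives a planar model with $2k+O(1)$ variables and total variation error $O(\epsilon)$, for either value of $\ell$.

**3.7 Summary.** Cell factorization is sufficient for planar representability on every implication graph. It is necessary for square-free supports, and necessary up to closure for all supports once latent junctions are allowed. BPFGs are not simply reducible to planar BPFGs. Even among BPFGs that have planar representations, no polynomial bound on the output size is possible. Apart from the precedents credited in section 2.1, which essentially cover the planar case of corollary 10, we know of no earlier versions of these results.

## 4 Conclusion

Removing a crossing from a positive model costs a constant number of variables. With zeros, one crossing can cost exponentially many variables or be impossible to remove. In our examples, the parity of a single cycle decides between these outcomes.

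Our upper bounds count variables and do not address the precision of the potentials. Two further questions remain open. Theorem 12 does not decide exact representability at the boundary of $\mathcal C(S)$ when $S$ is not square-free. We also have no characterization of the BPFGs whose planar representations can be made polynomial in size.
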